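# Sharp Thresholds for Sparse Subspace Clustering with Linearly Many Random Subsamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable versions of sparse subspace clustering (SSC) represent all $N$ data points by a small subsample. Matsushima and Brbić showed that the subsample size can be independent of $N$, but their hypothesis forces the subspaces to become orthogonal as $N$ grows. We ask at which angles one random subsample, of size linear in the subspace dimension $d$, works for every $N$. For basis pursuit and any fixed number of subspaces, the threshold is $60^\circ$. If all principal angles exceed it by a fixed margin, then $O(d)$ random points give subspace detection for every point of the union. For any smaller angle, there are three subspaces that need $e^{\Omega(d)}$ random points. An explicit trace condition decides which alternative holds for a given well-conditioned arrangement. For random subspaces of $\mathbb R^M$ the threshold is $M=2d$, whereas the earlier guarantee for all points required $M>2d^2$.

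## 1 Introduction

In subspace clustering, $N$ points lie on $L$ unknown subspaces of dimension $d$, and the goal is to group the points by subspace. SSC [1] writes each point as a combination of the others with small $\ell_1$ norm and then clusters the graph of coefficients. The standard notion of correctness is the subspace detection property (SDP): every representation is non-zero and uses only points of the correct subspace [2].

The cost of SSC is at least quadratic in $N$, so large-scale methods restrict the representation to a subsample. Matsushima and Brbić [3] proved SDP with $\tilde O(dL+L^2)$ subsamples, chosen either at random or by their algorithm S⁵C. Their count does not involve $N$, but their hypothesis does. It requires the coherence to be below the *persistent inradius*, which is at most $\pi dL/(2N)$ (Section 2).

This leaves a basic question. *How far apart must the subspaces be for one random subsample of size $O(d)$ to give SDP, however many points are added later?* We answer it for fixed $L$ and large $d$.

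- For well-conditioned arrangements, one explicit number separates success at linear size from failure up to exponential size (Theorem 1).
- In the worst case, the separation occurs at the angle $60^\circ$, for every $L\ge3$ (Theorem 2).
- Random subspaces succeed when $M\ge(2+\varepsilon)d$. For $M<2d$ success is impossible (Theorem 3).

These theorems concern basis pursuit. The positive results extend to the LASSO of [3] if small coefficients are deleted, and this deletion is necessary (Proposition 4).

### 1.1 Related work

**Algorithmic aspect.** Random subsamples were used by Peng, Zhang and Yi [4]. S⁵C [3] selects points by subgradient violation. You et al. [5] select poorly represented points and show that $d$ per subspace suffice when the subspaces are linearly independent. We allow dependent subspaces.

**Theoretical aspect.** Soltanolkotabi and Candès [2] give conditions for SDP which allow intersections but deteriorate with $N$. The closest work is that of You and Vidal [6] and Robinson, Vidal and You [7], who study recovery of all points of a subspace. Exact criteria for a given dictionary appear in [1, 7], but they do not say how large a random dictionary must be. The familiar sufficient condition, that the inradius exceed the coherence $\mu$, needs $e^{\Omega(\mu^2d)}$ points. Table 1 compares the guarantees.

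Table 1: Guarantees with $O(d)$ dictionary points, for fixed $L$

| | Subspaces | Points covered | Requires |
|---|---|---|---|
| [5] | deterministic | all | independence |
| [1] | deterministic | all | $\mu<d^{-1/2}$ |
| [3] | deterministic | $N$ points | $\mu=O(d/N)$ |
| **Theorem 2** | deterministic | all | $\mu\le 1/2-\varepsilon$ (sharp) |
| [2] | random | $N$ random points | $M\gtrsim d\log N$ |
| [6] | random | all | $M>2d^2$ |
| **Theorem 3** | random | all | $M\ge(2+\varepsilon)d$ (sharp) |

Our proofs use Gluskin's inradius estimate [8], which we reprove with the constant we need. Pairing it with a uniform estimate for sparse vectors is an idea of Wojtaszczyk [9]. Lemma 2 is related to the deviation inequalities of Gordon [10] and Schechtman [11]. It gives the exact leading constant for a possibly non-convex function. Appendix C uses the leave-one-out method of random matrix theory [12].

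## 2 Sparse subspace clustering on a subsample

Let $\mathcal S_1,\dots,\mathcal S_L\subset\mathbb R^M$ have dimension $d$, where $d,L\ge2$. Write $P_\ell$ for the orthogonal projections, $P_\ell^\perp=I-P_\ell$, and $\|\cdot\|$ for the Euclidean or operator norm. The coherence and normalized affinity are
$$\mu=\max_{k\ne\ell}\|P_kP_\ell\|,\qquad \alpha=\max_{k\ne\ell}\|P_kP_\ell\|_F/\sqrt d\ \le\ \mu .$$
Thus $\mu$ is the cosine of the smallest principal angle.

A subsample $A$ consists of finite sets $A_\ell\subset\mathcal S_\ell$ of unit vectors, which we also regard as matrices. A point $x$ is represented by basis pursuit,
$$\text{minimize }\|c\|_1\quad\text{subject to } Ac=x,\tag{1}$$
or by the LASSO,
$$\text{minimize }\tfrac12\|x-Ac\|^2+\lambda\|c\|_1.\tag{2}$$
If $x$ belongs to $A$, its own column is excluded.

The persistent inradius $\check r$ of [3] is the least inradius of the symmetric convex hull of $d$ data points from one subspace. For a unit $x$ and a uniform unit $u$ in that subspace, $\mathbb P\{|\langle u,x\rangle|\le t\}\ge2t/\pi$ for $t\le1$. With $N/L$ points per subspace, some slab of half-width $\pi dL/(2N)$ therefore contains $d$ of them, and
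$$\check r\le \pi dL/(2N).$$
For large $N/(dL)$ this contradicts the lower bound in Lemma 4 of [3], on which their semi-random theorem rests. We use neither statement.

## 3 Universal subsamples

**Definition 1** (Universal subsample, after [6, 7]). *A subsample is universal if, for every $i$ and every unit $x\in\mathcal S_i$, problem (1) is feasible and all its minimizers are supported on $A_i$.*

Equivalently, SDP holds for every dataset in the union that contains $A$. A universal subsample has at least $dL$ points.

**Definition 2** (Random subsample). *In a random subsample of density $\rho$, the sizes satisfy $\rho d\le|A_\ell|\le2\rho d$, and the points are independent and uniform on the unit spheres of their subspaces.*

Conditionally on the class counts, this is what uniform subsampling produces in the semi-random model of [2, 3]. We consider the range
$$L^C\le\rho\le e^{d/C}\tag{3}$$
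for a large constant $C$. Its lower end gives $O(d)$ points. Throughout, $L$ and $\varepsilon\in(0,1)$ are fixed. "With high probability" (w.h.p.) and $o(1)$ refer to $d\to\infty$, uniformly in the other parameters.

The intuition is as follows. A typical unit vector of $\mathcal S_\ell$ has $\ell_1$ cost about $\sqrt{d/(2\log\rho)}$, while a point of $A_\ell$ has cost one. Basis pursuit thus charges almost nothing for sparse combinations of points from wrong subspaces. There are exponentially many supports for such combinations. We prove that together they do no more harm than *one free random line in each wrong subspace*.

## 4 Theoretical guarantees

All proofs are in the appendices.

### 4.1 Deterministic subspace model

Suppose that $\mu<1$, and replace $\mathbb R^M$ by the span of the subspaces. For positive weights $p=(p_\ell)_{\ell\ne i}$ with sum $|p|$, put
$$X_i(p)=\sum_{\ell\ne i}p_\ell P_\ell-P_i .$$
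This matrix is invertible when $|p|\mu^2<1$ (Lemma 4).

**Definition 3** (Critical weight). *With $\inf\varnothing=\infty$, let*
$$s^*=\inf\big\{|p|:\ |p|\mu^2<1,\ \operatorname{tr}\big(P_jX_i(p)^{-1}\big)\le0\text{ for some }i\ne j\big\}.$$

**Theorem 1.** *Assume that $\mu\le1-\varepsilon$ and $\sum_\ell P_\ell\succeq\varepsilon I$. There is $C=C(L,\varepsilon)$ such that, in the range (3):*

*(a) if $s^*>1+\varepsilon$, a random subsample is universal w.h.p.;*

*(b) if $s^*<1-\varepsilon$, then w.h.p. it is not universal.*

In case (b), failure occurs on a non-empty open subset of one of the spheres, so a growing semi-random dataset eventually violates SDP. The next theorem needs no conditioning assumption.

**Theorem 2.** *There is $C=C(\varepsilon)$ with the following properties.*

*(a) If $\mu+2\alpha^2\le1-\varepsilon$, a random subsample in the range (3) is universal w.h.p. In particular, this holds if $\mu\le1/2-\varepsilon$.*

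*(b) For every $d$ there are three subspaces of $\mathbb R^{2d}$ with $\mu\le1/2+\varepsilon$ such that, for every $m\le e^{d/C}$, a subsample of $m$ random points per subspace is universal with probability at most $1/2+o(1)$. The same subspaces have a universal subsample of size $6d$.*

Adding orthogonal subspaces extends (b) to every $L\ge3$. The theorem quantifies the advantage of selective over random sampling suggested in [3]. Above $60^\circ$, no selection rule saves more than a factor independent of $d$. Below $60^\circ$, selection can save an exponential factor.

### 4.2 Random subspace model

Now let the subspaces be independent and uniformly distributed. If $M>Ld$, they are almost surely linearly independent, and any $d+1$ generic points per subspace are universal. If $M<2d$, they intersect, and universality fails at the points of intersection.

**Theorem 3.** *There is $C=C(\varepsilon)$ such that, if $(2+\varepsilon)d\le M\le Ld$, a random subsample in the range (3) is universal w.h.p.*

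Taking the whole dataset as the subsample gives a result for ordinary SSC. For fixed $L$ and large constant density, it replaces the condition $M\gtrsim d\log N$ of [2] by $M\ge(2+\varepsilon)d$.

### 4.3 LASSO formulation

**Proposition 4.** *(a) In the setting of Theorem 1(a), 2(a) or 3, after enlarging $C$, the following holds w.h.p. For every $0<\lambda\le1/(Cd)$, every $i$ and every unit $x\in\mathcal S_i$, deleting the entries of modulus below $1/(10\sqrt{d\log\rho})$ from a minimizer of (2) leaves a non-zero vector supported on $A_i$.*

*(b) If $\alpha\ge\varepsilon$ and $\rho\le e^{\varepsilon^2d/16}$, then w.h.p., for every $\lambda>0$, there are $i$ and a unit $x\in\mathcal S_i$ for which (2) has no non-zero minimizer supported on $A_i$.*

## 5 Conclusion

A random subsample of linear size gives SDP for all data sizes under dimension-free conditions on the subspaces. The sharp conditions are an angle of $60^\circ$ in the worst case and ambient dimension $2d$ in the random case. Our results are asymptotic and noiseless, and the constants are not optimized. Like [3], we address SDP rather than graph connectivity. The behavior exactly at the thresholds remains open, as does the corresponding threshold for the selection rule of S⁵C.

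## References

[1] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 2013.

[2] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[3] S. Matsushima and M. Brbić. Selective sampling-based scalable sparse subspace clustering. *NeurIPS*, 2019.

[4] X. Peng, L. Zhang and Z. Yi. Scalable sparse subspace clustering. *CVPR*, 2013.

[5] C. You, C. Li, D. P. Robinson and R. Vidal. Self-representation based unsupervised exemplar selection in a union of subspaces. arXiv:2006.04246.

[6] C. You and R. Vidal. Subspace-sparse representation. arXiv:1507.01307.

[7] D. P. Robinson, R. Vidal and C. You. Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: theoretical analysis. arXiv:1912.13091.

[8] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 1989.

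[9] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 2010.

[10] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[11] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.*, 2006.

[12] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendices

**Outline.** Appendix A reduces universality to a condition with one random line per subspace. Appendix B proves Theorems 1 and 2, Appendix C proves Theorem 3, and Appendix D proves Proposition 4.

We use the following standard facts [13], where $y$ is a standard Gaussian vector.

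- If $f$ is 1-Lipschitz, then $\mathbb Ee^{t(f(y)-\mathbb Ef(y))}\le e^{t^2/2}$.
- For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
- (Hanson–Wright) $\mathbb P\{|y^\top By-\operatorname{tr}B|>t\}\le2\exp(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\})$.
- For a uniform unit $a\in\mathbb R^d$ and a fixed unit $u$, $\mathbb P\{|\langle a,u\rangle|\ge t\}\le2e^{-dt^2/2}$.

## Appendix A: Random subsamples

Generate each point of $A_\ell$ as $q/\|q\|$ with $q\sim\mathcal N(0,P_\ell/d)$. Let $Q_\ell$ and $Q$ be the corresponding matrices. Let $g_\ell\sim\mathcal N(0,P_\ell/d)$ be further independent vectors, and put
$$r=\sqrt{2\log\rho/d}.$$

Call a coefficient vector *sparse* if it has at most $d$ non-zero entries in each block. Almost surely, no vector $y$ has $|\langle y,a\rangle|=1$ for $d+1$ points of one $A_\ell$. By the optimality conditions, all minimizers of (1) and (2) are then sparse.

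In the next two lemmas, $\gamma\in(0,1/10)$ is fixed and (3) holds with $C=C(\gamma)$ large.

**Lemma 1.** *W.h.p., for every $\ell$:*

*(i) all columns of $Q_\ell$ have norm in $[1-\gamma,1+\gamma]$;*

*(ii) $\|Q_\ell c\|\le3\sqrt{\log\rho}\,\|c\|$ for all sparse $c$;*

*(iii) even after one point is deleted from $A_\ell$, every $x\in\mathcal S_\ell$ has a representation by $A_\ell$ of $\ell_1$ norm at most $\|x\|/R$, where $R=(1-3\gamma)r$.*

*Proof.* Part (i) follows from concentration and a union bound. For (ii), there are at most $(2e\rho)^d$ sets of $d$ columns. Each has operator norm above $2+2\sqrt{\log\rho}$ with probability at most $2\rho^{-2d}$.

For (iii), fix a unit $u'\in\mathcal S_\ell$. Since $(1-\gamma)^2<1-\gamma$, each column satisfies $|\langle u',q\rangle|\ge(1-\gamma)r$ with probability at least $\rho^{\gamma-1}$. By Chernoff's bound, at least $2d$ columns do so, except with probability $\exp(-\rho^\gamma d/8)$. W.h.p. this holds for all $u'$ in a $\gamma/3$-net of size $(9/\gamma)^d$.

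If $\|u-u'\|\le\gamma/3$, then by (ii) fewer than $d$ columns have $|\langle u-u',q\rangle|>\gamma r$. Hence for every unit $u\in\mathcal S_\ell$, at least two points $a\in A_\ell$ satisfy $|\langle u,a\rangle|\ge(1-2\gamma)r/(1+\gamma)\ge R$. The symmetric convex hull therefore contains the ball of radius $R$, even after a deletion. $\square$

**Lemma 2.** *Let $J\subset[L]$. Let $F$ be a positively homogeneous function on $\sum_{\ell\in J}\mathcal S_\ell$ such that $|F(z+w)-F(z)|\le\|w\|$ whenever $w\in\mathcal S_\ell$, $\ell\in J$. Put $\bar F=\max_{\|t\|=1}\mathbb EF(\sum_{\ell\in J}t_\ell g_\ell)$. Then w.h.p. (uniformly in $F$) every sparse $c$ supported on the blocks in $J$ satisfies*
$$F(Qc)\le(\bar F+\gamma)\|c\|+(1+\gamma)r\|c\|_1 .$$

*Proof.* **Rounding.** Assume that $\|c\|=1$, and let $\omega=L\log\rho$. Round the entries of $c$ toward zero to multiples of $1/(\omega\sqrt d)$, obtaining $b$. Each block moves by at most $1/\omega$, so Lemma 1(ii) gives $F(Qc)\le F(Qb)+3/\sqrt{\log\rho}$. For each fixed $b$ arising in this way, the Lipschitz property also gives $\mathbb EF(Qb)\le\bar F+1/\log\rho$.

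**A martingale.** Fix such a $b$. List its non-zero entries as $b_1,\dots,b_s$ by decreasing modulus, breaking ties by position. Here $s\le Ld$. Let $q_1,\dots,q_s$ be the corresponding columns, and define
$$Y_k=\mathbb E[F(Qb)\mid q_1,\dots,q_k],\qquad Z_k=\sum_{j\le k}\frac{Y_j-Y_{j-1}}{|b_j|}.$$
Given the preceding columns, the $j$-th summand is a centered 1-Lipschitz function of $q_j$. Therefore
$$\mathbb P\{Z_k>\sqrt{2kE/d}\}\le e^{-E}\qquad(E>0).\tag{4}$$

**Counting.** The unexposed part of $Qb$ is Gaussian, with covariance determined by the block norms of the unexposed coefficients. So the random variable $Z_k$ depends on $b$ only through the positions and values of $b_1,\dots,b_k$ and the block norms of $b$.

There are at most $(2e\rho Ld/k)^k$ sets of positions. After rescaling, the values are non-zero integers whose moduli sum to at most $\omega\sqrt{dk}$, which leaves at most $(2e\omega\sqrt{d/k})^k$ choices. There are at most $(1+\omega^2d)^L$ choices of block norms.

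By (3), $4e^2L\omega^{5/2}\le\rho^{2\gamma}$. Hence the number of distinct variables $Z_k$ is at most $d^{-2}e^{E_k}$, where
$$E_k=(1+2\gamma)k\log\rho+\tfrac32k\log_+\frac d{\omega k}+E_0,\qquad E_0=L\log(1+\omega^2d)+2\log d .$$
By (4), with probability at least $1-L/d$, all $b$ and $k$ satisfy
$$Z_k\le\sqrt{2kE_k/d}\le\sum_{j\le k}\big((1+\gamma)r+\beta_j\big),\qquad \beta_j=\sqrt{\frac3d\log_+\frac d{\omega j}}+\sqrt{\frac{2E_0}{jd}} .$$
Since $\sum_j\log_+(n/j)\le n$ and $E_0=O(\log d)$, the vector $\beta=(\beta_j)_{j\le Ld}$ has norm at most $\sqrt{3/\omega}+o(1)$.

**Summation by parts.** With $b_{s+1}=0$,
$$F(Qb)-\mathbb EF(Qb)=\sum_k(|b_k|-|b_{k+1}|)Z_k\le(1+\gamma)r\|b\|_1+\|\beta\| .$$
Finally, $\|b\|_1\le\|c\|_1$, and the three error terms sum to at most $\gamma$ when $C$ and $d$ are large. $\square$

**Definition 4** (Stability). *Let $\delta\in(0,1)$. The subspaces are $\delta$-stable if, for each $i$, the following holds with probability at least $1/2$ over $V=\operatorname{span}\{g_\ell:\ell\ne i\}$. Whenever $z=v+\sum_{\ell\ne i}w_\ell$ with $v\in V$ and $w_\ell\in\mathcal S_\ell$,*
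$$\|P_iz\|\le(1-\delta)\sigma+h/\delta,\qquad\text{where }\ \sigma=\sum_{\ell\ne i}\|w_\ell\|,\quad h=\|P_i^\perp z\|.\tag{5}$$

We keep the notation $V,z,\sigma,h$ below.

**Lemma 3.** *Let the subspaces be $\delta$-stable, let $\gamma=\delta/20$, and assume (3) with $C=C(\delta)$. Then w.h.p., for every $i$ and every sparse $c$ supported outside $A_i$,*
$$\|P_iAc\|\le R\|c\|_1-\frac\delta{10}\|c\|+\frac2\delta\|P_i^\perp Ac\| ,\tag{6}$$
*and $A$ is universal.*

*Proof.* Put $\kappa=1-\delta/2$. For $v\in\sum_{\ell\ne i}\mathcal S_\ell$ define
$$F(v)=\sup\Big\{\|P_iz\|-\tfrac2\delta h-\kappa\sigma:\ z=v+\sum_{\ell\ne i}w_\ell,\ w_\ell\in\mathcal S_\ell\Big\}.$$
Inequality (5) with $v=0$ gives $F(0)=0$. A shift of $v$ along $\mathcal S_\ell$ can be absorbed into $w_\ell$. Thus $F$ is finite, and $F/\kappa$ satisfies the hypotheses of Lemma 2.

On the event (5), each decomposition with $v\in V$ has
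$$\|v\|\le\|P_iz\|+h+\sigma\le2\sigma+2h/\delta .$$
The expression in the supremum is at most $-\delta\sigma/2-h/\delta$, so $F(v)\le-\delta\|v\|/4$.

For $v=\sum t_\ell g_\ell$ with $\|t\|=1$, both $F(v)$ and $\|v\|$ have variance at most $1/d$, and $\mathbb E\|v\|^2=1$. Since (5) has probability at least $1/2$, we obtain $\mathbb EF(v)\le-\delta/5$ for large $d$. Lemma 2 now yields
$$\|P_iQc\|-\tfrac2\delta\|P_i^\perp Qc\|\le F(Qc)\le-3\gamma\|c\|+\kappa(1+\gamma)r\|c\|_1 .$$
Rescale the coefficients by the column norms, using Lemma 1(i). This gives (6), because $3\gamma/(1+\gamma)\ge\delta/10$ and $\kappa(1+\gamma)/(1-\gamma)\le1-3\gamma$.

Now let $x\in\mathcal S_i$. Problem (1) is feasible by Lemma 1(iii). Let $c$ be the part of a minimizer outside $A_i$, so that $Ac\in\mathcal S_i$. If $c\ne0$, then (6) gives $\|Ac\|/R<\|c\|_1$. By Lemma 1(iii), representing $Ac$ by $A_i$ would be strictly cheaper. Hence $c=0$. $\square$

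## Appendix B: Deterministic subspace model

We first interpret the traces in Definition 3.

**Lemma 4.** *Suppose that $\sum_\ell P_\ell\succeq\varepsilon I$ and $|p|\mu^2<1$. Then $X=X_i(p)$ has smallest singular value at least $\min\{\varepsilon\min_\ell p_\ell,\ 1-|p|\mu^2\}$, and*
$$v^\top X^{-1}v=\min\Big\{\sum_{\ell\ne i}\frac{\|w_\ell\|^2}{p_\ell}-\|x\|^2:\ x=v+\sum_{\ell\ne i}w_\ell\in\mathcal S_i,\ w_\ell\in\mathcal S_\ell\Big\}.\tag{7}$$
*In particular, $v^\top X^{-1}v$ is non-increasing in each $p_\ell$.*

*Proof.* For $y\in\mathcal S_i$ and $y'\perp\mathcal S_i$,
$$\langle y'-y,X(y'+y)\rangle=y'^\top Xy'-y^\top Xy\ge\varepsilon(\min_\ell p_\ell)\|y'\|^2+(1-|p|\mu^2)\|y\|^2 .$$
This proves the first claim.

Put $\xi=X^{-1}v$. The choice $w_\ell=-p_\ell P_\ell\xi$, $x=-P_i\xi$ is feasible and has value $v^\top X^{-1}v$. Any other feasible point differs from it by $(x',w')$ with $x'=\sum w'_\ell$. The linear change in the objective is $2\langle\xi,x'-\sum w'_\ell\rangle=0$. The quadratic change is non-negative, because
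$$\|x'\|^2\le\mu^2\Big(\sum\|w'_\ell\|\Big)^2\le\mu^2|p|\sum\|w'_\ell\|^2/p_\ell .\qquad\square$$

We will also use a direct second-moment calculation. For a fixed matrix $B$,
$$\mathbb E\,g_j^\top Bg_k=\mathbf 1_{j=k}\operatorname{tr}(P_jB)/d,\qquad \operatorname{Var}(g_j^\top Bg_k)\le2\|B\|^2/d.\tag{8}$$

**Proof of Theorem 1**

*(a)* Fix $i$. Let $\mathcal P$ be the finite set of $p$ with $|p|\le1+\varepsilon$ whose entries are positive multiples of $\varepsilon/(2L)$. Every non-negative vector with sum $1+\varepsilon/2$ is dominated by a member of $\mathcal P$.

For $p\in\mathcal P$, the matrix $X_i(p)^{-1}$ is bounded by Lemma 4, and all the traces in Definition 3 are positive. By (8), w.h.p.
$$v^\top X_i(p)^{-1}v\ge-o(1)\|v\|^2\qquad\text{for all }v\in V,\ p\in\mathcal P.$$

Suppose first that $x=v+\sum w_\ell$ lies in $\mathcal S_i$. Choose $p\in\mathcal P$ with $p_\ell\sigma\ge(1+\varepsilon/2)\|w_\ell\|$ for all $\ell\ne i$. Then (7) gives
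$$\|x\|^2\le\frac{\sigma^2}{1+\varepsilon/2}+o(1)(\|x\|+\sigma)^2 .$$
Hence $\|x\|\le(1-\delta_1)\sigma$ for some $\delta_1=\delta_1(\varepsilon)>0$.

For general $z$, put $e_\ell=P_\ell(\sum_kP_k)^{-1}P_i^\perp z$. Then $\sum_\ell e_\ell=P_i^\perp z$ and $\|e_\ell\|\le h/\varepsilon$. Apply the preceding bound to
$$P_iz+e_i=v+\sum_{\ell\ne i}(w_\ell-e_\ell).$$
It gives $\|P_iz\|\le(1-\delta_1)\sigma+Lh/\varepsilon$. So the subspaces are $\min\{\delta_1,\varepsilon/L\}$-stable, and Lemma 3 applies.

*(b)* Choose $i,j,p$ with $|p|<1-\varepsilon$ and $\operatorname{tr}(P_jX_i(p)^{-1})\le0$. Add $\varepsilon/(2L)$ to each weight. By Lemma 4, the trace remains non-positive and the inverse is bounded. Also $|p|\le1-\varepsilon/2$.

Let $v$ be the first column of $Q_j$, and let $(x,w)$ be the minimizer of (7) constructed above. By (8), w.h.p. $\|v\|=1+o(1)$ and
$$\sigma^2\le|p|\sum\|w_\ell\|^2/p_\ell\le(1-\varepsilon/2)(\|x\|^2+o(1)).$$
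Since $\|x\|+\sigma\ge\|v\|$, we get $\|x\|\ge1/3$ and $\sigma\le(1-\varepsilon/5)\|x\|$.

Take $\gamma=\varepsilon/100$, and $C$ so large that $r\le\gamma$. By Lemma 1(iii), $x$ has a representation outside $A_i$ of cost at most
$$\|v\|+\sigma/R\le\Big(6r+\frac{1-20\gamma}{1-3\gamma}\Big)\frac{\|x\|}r\le(1-11\gamma)\frac{\|x\|}r.$$

On the other hand, $x$ is independent of $A_i$. Apply Lemma 2 with $J=\{i\}$ and
$$F(z)=\frac{\langle x,z\rangle/\|x\|-2\gamma\|z\|}{1+2\gamma}.$$
Here $\bar F+\gamma\le0$ for large $d$. A cheapest representation is sparse, so by Lemma 1(i) every representation of $x$ by $A_i$ costs at least
$$\frac{(1-\gamma)(1-2\gamma)}{(1+\gamma)(1+2\gamma)}\frac{\|x\|}r\ge(1-6\gamma)\frac{\|x\|}r.$$

The optimal costs over $A$ and over $A_i$ are both norms on $\mathcal S_i$. They differ at $x$, and hence on a non-empty open set of unit vectors outside $A$. $\square$

**Proof of Theorem 2**

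*(a)* Fix $i$. Apply (8) with $B=I$ and $B=P_k$. W.h.p., for some $b=\alpha+o(1)$,
$$\Big\|P_k\sum_{\ell\ne i,k}t_\ell g_\ell\Big\|\le b\,\Big\|\sum_{\ell\ne i}t_\ell g_\ell\Big\|\qquad\text{for all }t\text{ and all }k\in[L].$$

Let $z=v+\sum w_\ell$. Moving the component of $w_\ell$ along $g_\ell$ into $v$ does not increase $\sigma$, so we may assume that $w_\ell\perp g_\ell$. Then $|\langle v,w_\ell\rangle|\le b\|v\|\|w_\ell\|$ and $\|P_iv\|\le b\|v\|$. From $\|v\|^2=\langle v,z\rangle-\sum\langle v,w_\ell\rangle$ we obtain
$$\|v\|\le b\|P_iz\|+h+b\sigma .$$
Also $\|P_iz\|\le b\|v\|+\mu\sigma$. The hypothesis implies $\alpha<1/2$, so for large $d$ these inequalities give
$$\|P_iz\|\le\frac{(\mu+b^2)\sigma+bh}{1-b^2}\le(1-\varepsilon/2)\sigma+h .$$
The subspaces are thus $\varepsilon/2$-stable, and Lemma 3 applies.

*(b)* Take a nearly equilateral triangle with side lengths $b_1,b_2,b_3$, where $b_1>b_3$. Let $z_\ell\in\mathbb R^2$ be unit vectors along its sides with $\sum b_\ell z_\ell=0$. Put $\mathcal S_\ell=z_\ell\otimes\mathbb R^d$. Then $\mu\le1/2+\varepsilon$ if the triangle is close enough to equilateral.

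We may assume that $m\ge d$. Let $z_2\otimes u$ be the first point of $A_2$, and let $N_\ell$ be the least cost of representing $z_\ell\otimes u$ by $A_\ell$. Almost surely $z_1\otimes u\notin A$, and universality at this point requires
$$b_1N_1\le b_2+b_3N_3.$$
By symmetry, $N_1\ge N_3$ with probability at least $1/2$. In that case universality forces $N_1\le B:=b_2/(b_1-b_3)$, so some $a\in A_1$ has $|\langle a,z_1\otimes u\rangle|\ge1/B$. This has probability at most $2me^{-d/(2B^2)}$, which is $o(1)$ if $C>2B^2$.

Finally, consider the $6d$ points $\pm z_\ell\otimes e_k$, where $e_k$ is the standard basis. Deleting one point changes no cost. Every linear relation among the three subspaces has the form $\sum b_\ell z_\ell\otimes u=0$. A non-zero part of a representation outside $A_i$ therefore either represents zero, or costs at least $\sum_{\ell\ne i}b_\ell\|u\|_1$ with $u\neq0$. In the first case it can be dropped. In the second it can be replaced within $A_i$ at cost $b_i\|u\|_1$, which is smaller by the strict triangle inequality. $\square$

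## Appendix C: Random subspace model

Fix $i$, and condition on $\mathcal S_\ell$ and $g_\ell$ for all $\ell\ne i$. Write $\mathcal S_i$ as the range of an independent $M\times d$ standard Gaussian matrix $\Gamma$. Let $\Pi$ be the projection onto $V^\perp$, and let $\eta=\varepsilon/8$. For a fixed positive probability vector $p$, define on $V^\perp$ the operators
$$W_0=\sum_{\ell\ne i}p_\ell\,\Pi P_\ell\Pi,\qquad W=\eta I+(1-\eta)W_0 .$$
Then $\eta I\preceq W\preceq I$ and $W_0\preceq W$. For large $d$,
$$\operatorname{tr}(I-W)\ge(1-\eta)(M-L-d)\ge(1+\varepsilon/2)d.\tag{9}$$

**Lemma 5.** *There is $c_1=c_1(\varepsilon)>0$ such that w.h.p.*
$$(1+c_1)\|x\|^2\le\|W^{-1/2}\Pi x\|^2\qquad\text{for all }x\in\mathcal S_i.$$

*Proof.* Let $(f_n)$ be an orthonormal eigenbasis of $W$, with eigenvalues $1/(1+t_n)$, where $t_n\ge0$. The vectors $y_n=\Gamma^\top f_n$ are independent standard Gaussians. Put
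$$H=\sum_nt_ny_ny_n^\top,\qquad H_n=H-t_ny_ny_n^\top.$$
For $x=\Gamma u$,
$$\|W^{-1/2}\Pi x\|^2=\|\Pi x\|^2+u^\top Hu.\tag{10}$$

Let $x_n$ be the projection of $x$ onto $(V+\mathbb Rf_n)^\perp$. Since $t\ge t/(1+t)$,
$$u^\top H_nu\ge x_n^\top(I-W)x_n=(1-\eta)\sum_{\ell\ne i}p_\ell\|P_\ell^\perp x_n\|^2 .$$
Each $\|P_\ell^\perp x_n\|$ is at least the norm of the projection of $\Gamma u$ onto $(V+\mathbb Rf_n+\mathcal S_\ell)^\perp$. This is a fixed space of dimension at least $M-d-L$. As $(2+\varepsilon)d\le M\le Ld$, the singular value bound and a union bound give, w.h.p.,
$$H\succeq H_n\succeq c_0MI\ \text{ for all }n,\qquad\|\Gamma\|^2\le4M,\tag{11}$$
where $c_0=c_0(\varepsilon)>0$.

Put $\theta_n=y_n^\top H_n^{-1}y_n$. Since $y_n$ is independent of $H_n$, the Hanson–Wright inequality gives, w.h.p. for all $n$,
$$\theta_n\ge\operatorname{tr}H_n^{-1}-o(1)\ge\operatorname{tr}H^{-1}-o(1).$$
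Let $\theta=\min\{1,\min_n\theta_n\}$. By the Sherman–Morrison formula,
$$d=\operatorname{tr}(H^{-1}H)=\sum_n\frac{t_n\theta_n}{1+t_n\theta_n}\ge\theta\sum_n\frac{t_n}{1+t_n}=\theta\operatorname{tr}(I-W).$$
By (9), $\theta\le(1+\varepsilon/2)^{-1}<1$. Hence $\operatorname{tr}H^{-1}\le(1+\varepsilon/2)^{-1}+o(1)$.

Let $\Gamma_V$ consist of the rows of $\Gamma$ along an orthonormal basis of $V$. There are fewer than $L$ of them, and they are independent of $H$. By (11) and a second-moment bound, w.h.p. $\Gamma_VH^{-1}\Gamma_V^\top=(\operatorname{tr}H^{-1})I+o(1)$. Therefore, for all $u$,
$$\|x\|^2-\|\Pi x\|^2=\|\Gamma_Vu\|^2\le(1+\varepsilon/3)^{-1}u^\top Hu .$$
Combine this with (10) and with $u^\top Hu\ge c_0\|x\|^2/4$, which follows from (11). $\square$

**Proof of Theorem 3**

Choose a finite set of positive probability vectors $p$, depending only on $L$ and $c_1$, such that every probability vector is dominated by some $(1+c_1/2)p$. W.h.p. Lemma 5 holds for all of them.

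Given $z=v+\sum w_\ell$, choose $p$ from this set with $\sum\|w_\ell\|^2/p_\ell\le(1+c_1/2)\sigma^2$. For $\xi\in V^\perp$, the Cauchy–Schwarz inequality and $W_0\preceq W$ give
$$\langle\xi,\Pi z\rangle=\sum_{\ell\ne i}\langle P_\ell\xi,w_\ell\rangle\le(\xi^\top W\xi)^{1/2}\sqrt{1+c_1/2}\ \sigma .$$
Thus $\|W^{-1/2}\Pi z\|\le\sqrt{1+c_1/2}\,\sigma$. Applying Lemma 5 to $x=z-P_i^\perp z$ yields
$$\sqrt{1+c_1}\,\|P_iz\|\le\sqrt{1+c_1/2}\ \sigma+h/\sqrt\eta .$$

This is (5) for some $\delta=\delta(\varepsilon)$. It holds w.h.p. over the subspaces and $V$ jointly. By Markov's inequality, the subspaces are $\delta$-stable w.h.p., and Lemma 3 completes the proof. $\square$

## Appendix D: LASSO case

**Proof of Proposition 4**

*(a)* In each setting we proved $\delta$-stability, so Lemma 1 and (6) hold w.h.p. Split a minimizer into its part $c'$ on $A_i$ and its part $c$ outside $A_i$. Put $z=Ac$ and $h=\|P_i^\perp z\|$.

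Replacing $c$ by a cheapest representation of $P_iz$ within $A_i$ reduces the quadratic term of (2) by $h^2/2$. Optimality, Lemma 1(iii) and (6) therefore give
$$\frac{h^2}2\le\lambda\Big(\frac{\|P_iz\|}R-\|c\|_1\Big)\le\frac\lambda R\Big(\frac{2h}\delta-\frac\delta{10}\|c\|\Big).$$
Maximizing over $h$ shows that $\|c\|\le20\lambda/(\delta^3R)$. Since $R\ge\sqrt{\log\rho/d}$, the choice $\lambda\le\delta^3/(400d)$ gives $\|c\|\le1/(20\sqrt{d\log\rho})$. So all of $c$ is deleted.

By Lemma 1(i) and (ii), $\|z\|=o(1)$. The residual $e$ satisfies $|\langle e,a\rangle|\le\lambda$ for all available $a\in A_i$, so Lemma 1(iii) gives $\|P_ie\|\le\lambda/R=o(1)$. Hence
$$\|A_ic'\|=\|x-P_iz-P_ie\|\ge1/2.$$
On the other hand, $c'$ is sparse, so $\|A_ic'\|\le4\sqrt{d\log\rho}\,\|c'\|_\infty$. Some entry of $c'$ is thus retained.

*(b)* Choose $i\ne j$ attaining $\alpha$, and let $a$ be the first point of $A_j$. W.h.p. $\|P_ia\|\ge\varepsilon/2$. If $P_ia\in K:=\operatorname{conv}(\pm A_i)$, then some point of $\pm A_i$ has inner product at least $\varepsilon/2$ with $P_ia/\|P_ia\|$. This has probability at most $4\rho d\,e^{-\varepsilon^2d/8}=o(1)$. So w.h.p. $P_ia\notin K$.

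Suppose that, for some $\lambda$, every unit $x\in\mathcal S_i\setminus A$ has a non-zero minimizer supported on $A_i$. Let $K^\circ$ be the polar of $K$ in $\mathcal S_i$. By LASSO duality, the residual is the Euclidean projection $\pi(x)$ of $x$ onto $\lambda K^\circ$.

Since the minimizer is non-zero, $x\notin\lambda K^\circ$. As this holds for all but finitely many unit $x$, the set $\lambda K^\circ$ lies in the unit ball. Moving along an outer normal shows that each of its boundary points is $\pi(x)$ for some unit $x$.

The optimality conditions give $|\langle a,\pi(x)\rangle|\le\lambda$, and by continuity this holds for all unit $x\in\mathcal S_i$. Thus $P_ia\in K^{\circ\circ}=K$, a contradiction. $\square$
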